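# Ekeland's variational principle for convex functions and convex perturbations: the exact replacement for the triangle inequality and the need for compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Ekeland's variational principle for lower semi-continuous convex functions, with a perturbation $p(x,v)$ which is convex and lower semi-continuous in $v$, upper semi-continuous in $x$, and zero on the diagonal. We prove that the principle holds on all compact convex subsets of a convex set in a Hausdorff topological vector space if and only if $p$ satisfies a slope inequality for collinear triples. In particular, the theorem of Lin and Du needs the triangle inequality only along segments. We then show that this improvement is impossible under completeness alone. Let $X$ be a closed convex subset of a Banach space which is not boundedly compact, and let $\kappa\ge1$. We construct a symmetric perturbation of the above kind, additive along segments and dominating the norm, and a Lipschitz convex function bounded below, for which the principle fails on $X$ even when both of its inequalities are relaxed by the factor $\kappa$.

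**Keywords** Ekeland's variational principle · Triangle inequality · Equilibrium problem · Maximal element · Boundedly compact set

## 1 Introduction

In 1974, Ekeland [9] solved the following problem:

(EVP) Given $u\in X$ and $\varepsilon>0$, find $\bar x\in X$ such that

(a) $\varepsilon p(u,\bar x)\le f(u)-f(\bar x)$;

(b) $\varepsilon p(\bar x,v)\ge f(\bar x)-f(v)$ for all $v\in X$.

In his theorem $(X,p)$ is a complete metric space and $f$ is lower semi-continuous (l.s.c.) and bounded below. Sullivan [15] showed that the principle characterizes complete metric spaces. Oettli and Théra [13] and Bianchi et al. [3] extended it to bifunctions satisfying the triangle inequality.

Lin and Du [11] and Lin [10, Theorem 4.4] treated (EVP) on a closed convex subset $X$ of a topological vector space (t.v.s.), for an l.s.c. convex function $f:X\to\mathbb R$. Their perturbation $p:X\times X\to\mathbb R$ satisfies $p(x,x)\ge0$, $p(u,u)=0$, the triangle inequality, and

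(P) $p(x,\cdot)$ is convex and l.s.c. for each $x$, and $p(\cdot,v)$ is upper semi-continuous (u.s.c.) for each $v$.

Completeness is replaced by a coercivity condition involving compact sets, and the proof in [10] rests on a maximal element theorem. Without the triangle inequality, Corollary 4.4 of [10] gives (b) only for $v$ in a subset of the set defined by (a). This leads to two problems.

(1) Which condition on $p$ is necessary and sufficient for (EVP) when $f$ is convex?

(2) Once the triangle inequality is weakened, can compactness be exchanged for completeness, as in Ekeland's theorem?

In this paper we answer both. For $u\in X$, consider the slope condition

$$
\frac{p(u,x)}{t}\le\frac{p(x,z)}{1-t}\quad\text{whenever } z\in X,\ 0<t<1,\ x=(1-t)u+tz. \tag{S$_u$}
$$

We write (S) when (S$_u$) holds for every $u\in X$. We first prove that (S$_u$) can replace the triangle inequality in the theorem of Lin and Du (Theorem 4.1). If $p$ satisfies (P) and vanishes on the diagonal, then (S) is also necessary for the principle to hold on all compact convex subsets of $X$ (Theorem 4.2).

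Our main construction answers problem (2) in the negative. We consider symmetric, separately convex perturbations which dominate the norm, are Lipschitz on bounded sets, and are additive along segments. On a closed convex subset $X$ of a Banach space, (EVP) is solvable for all such perturbations and all l.s.c. convex functions bounded below if and only if $X$ is boundedly compact. On any other such set, for instance the unit ball of $\ell_2$, no universal loss of constants restores the principle (Theorems 5.1 and 5.2).

There are several earlier ways of avoiding the triangle inequality. Castellani and Giuli [8] use bifunctions bounded below by a difference $g(v)-g(x)$, and their estimate of type (a) concerns $g$ instead of the bifunction. Boonyam et al. [5] study nonconvex functions and non-triangular distances. For such functions (a) and (b) cannot in general be kept as they stand, by Proposition 4.2 below. For monotone bifunctions [4], (a) follows from (b). If $p(x,v)=\max_{a\in A(x)}\langle a,v-x\rangle$ on $\mathbb R^n$, then (S) says that $-A$ is relaxed one-sided Lipschitz, in Donchev's sense, with constant $0$. The localized solvability theorems of Beyn and Rieger [2] and of Rieger and Weth [14], for negative constants, are therefore close relatives of Theorem 3.1. To our knowledge, Theorems 4.2, 5.1 and 5.2 have no counterpart in these works.

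## 2 Preliminaries

All vector spaces are real and all t.v.s. are Hausdorff. For a multivalued map $B:X\multimap X$, put $B^-(v)=\{z:v\in B(z)\}$. We write $\operatorname{co}$ for the convex hull and $[x,z]$ for a segment. A subset of a Banach space is *boundedly compact* if it meets every closed ball in a compact set.

We shall use three known results. The first is a form of the Fan–Browder theorem.

**Lemma 2.1** ([7]; see also [10, Lemma 2.3]) *Let $X$ be a nonempty compact convex subset of a t.v.s. Let $B:X\multimap X$ be such that every $B^-(v)$ is open in $X$ and $z\notin\operatorname{co}B(z)$ for all $z$. Then $B(z)=\emptyset$ for some $z\in X$.*

**Theorem 2.1** (P.K. Lin and Sternfeld [12]) *Every noncompact closed convex subset $D$ of a Banach space admits a Lipschitz map $\Phi:D\to D$ with $\inf_{\xi\in D}\|\xi-\Phi(\xi)\|>0$.*

**Theorem 2.2** (Kadec and Pełczyński; see [1, Theorem 1.5.6]) *Let $A$ be a bounded subset of a Banach space whose norm closure does not contain $0$. If the weak closure of $A$ contains $0$ or is not weakly compact, then $A$ contains a basic sequence.*

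**Lemma 2.2** *Let $X$ be a closed convex subset of a Banach space $E$ which is not boundedly compact. Then there are a bounded convex set $X_1\subseteq X$, a point $u\in X_1$ and a continuous affine map $\pi:E\to\ell_\infty$ such that $\pi(u)=0$ and $\pi(X_1)$ contains the closed unit ball of $\ell_1$.*

*Proof* The set $X$ contains a bounded sequence $(x_n)$ with $\inf_{n\ne m}\|x_n-x_m\|>0$. If it has a weakly convergent subsequence, let $u\in X$ be the limit. Otherwise let $u\in X$ be arbitrary; in this case $\{x_n\}$ is not relatively weakly compact, by the Eberlein–Šmulian theorem. Delete the term equal to $u$, if there is one.

By Theorem 2.2, $\{x_n-u\}$ contains a basic sequence $(b_k)$. Since $\inf_k\|b_k\|>0$, its coefficient functionals extend to a bounded sequence $(\varphi_k)$ in $E^*$. Let $X_1$ be the closed convex hull of $u$ and the points $u+b_k$, and put

$$\pi(x)=\big(\varphi_{2k}(x-u)-\varphi_{2k-1}(x-u)\big)_{k\ge1}.$$

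If $\|\zeta\|_1\le1$, then $u+\sum_k(\zeta_k^+b_{2k}+\zeta_k^-b_{2k-1})$ lies in $X_1$ and is mapped to $\zeta$. □

**Definition 2.1** Let $E$ be a normed space. A function $p:E\times E\to\mathbb R$ is a *line distance* if

(1) $p(x,v)=p(v,x)\ge\|x-v\|$ for all $x,v$;

(2) $p$ is convex in each variable and Lipschitz on bounded subsets of $E\times E$;

(3) $p(x,z)=p(x,y)+p(y,z)$ whenever $y\in[x,z]$.

A line distance satisfies (P), vanishes on the diagonal, and is a metric on each line. By a *skew form* we mean a function on $E\times E$ which is affine in each variable and vanishes on the diagonal.

**Lemma 2.3** *Let $\{\theta_a\}$ be a nonempty family of skew forms on a normed space, equi-Lipschitz on bounded sets. Then $\|x-v\|+c\sup_a|\theta_a(x,v)|$ is a line distance for every $c\ge0$.*

*Proof* The supremum is finite, separately convex and Lipschitz on bounded sets. The function $(s,t)\mapsto\theta_a(x+sw,x+tw)$ is affine in each variable and vanishes for $s=t$. Hence it equals $(t-s)\theta_a(x,x+w)$. This gives symmetry and additivity. □

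For example, $p(x,v)=\|x-v\|_2+|x_1v_2-x_2v_1|$ is a line distance on $\mathbb R^2$. It is not a metric, as the points $(2,0)$, $(0,0)$, $(0,2)$ show.

## 3 An existence theorem for equilibrium problems

**Theorem 3.1** *Let $X$ be a convex subset of a t.v.s., $u\in X$ and $G:X\times X\to\mathbb R$. Suppose that*

(1) *$G$ satisfies* (P) *and* (S$_u$);

(2) *there are a compact set $K\subseteq X$ and a compact convex set $M\subseteq X$ such that each $y\in X\setminus K$ admits $v\in M$ with $G(y,v)<0$.*

*Then there exists $\bar x\in X$ such that $G(u,\bar x)\le0$ and $G(\bar x,v)\ge0$ for all $v\in X$.*

*Proof* Taking $z=u$ in (S$_u$) gives $G(u,u)=0$.

Assume first that $X$ is compact. We contract $X$ towards $u$, as in Browder's approximation of nonexpansive maps [6]. Fix $t\in(0,1)$, and put $s=(1-t)/t$ and $x(z)=(1-t)u+tz$. Define

$$A(z)=\{v\in X:G(x(z),v)<sG(u,x(z))\},$$

$$B(z)=\begin{cases}A(z),&\text{if }G(u,x(z))\le0,\\ A(z)\cup\{u\},&\text{if }G(u,x(z))>0.\end{cases}$$

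By (P), each $A(z)$ is convex and each $B^-(v)$ is open. By (S$_u$), $z\notin A(z)$.

Suppose that $z\in\operatorname{co}B(z)$. Then $G(u,x(z))>0$, so $z\ne u$. Hence $z=(1-\lambda)u+\lambda v$ with $v\in A(z)$ and $0<\lambda\le1$. Since $x(z)=(1-t\lambda)u+t\lambda v$, condition (S$_u$) gives

$$G(x(z),v)\ge\frac{1-t\lambda}{t\lambda}\,G(u,x(z))\ge sG(u,x(z)).$$

This contradicts $v\in A(z)$. By Lemma 2.1 there is $z$ with $B(z)=\emptyset$.

Let $m=\min_XG(u,\cdot)\le0$. The point $x(z)$ belongs to the closed set

$$\{x\in X:G(u,x)\le0\text{ and }G(x,v)\ge sm\text{ for all }v\in X\}.$$

These nonempty compact sets decrease as $s\downarrow0$. Any point of their intersection is a solution.

In the general case, let $\Sigma\subseteq X$ be finite. Apply the first part to the compact convex set $\operatorname{co}(M\cup\Sigma\cup\{u\})$. By (2), the resulting point lies in $K$. Thus the closed subsets

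$$\{x\in K:G(u,x)\le0\text{ and }G(x,v)\ge0\text{ for all }v\in\Sigma\}$$

of $K$ have the finite intersection property, and a common point is a solution. □

## 4 Applications to Ekeland's variational principle

**Theorem 4.1** *Let $X$ be a convex subset of a t.v.s., $u\in X$, $\varepsilon>0$, and let $f:X\to\mathbb R$ be l.s.c. and convex. Suppose that*

(1) *$p:X\times X\to\mathbb R$ satisfies* (P) *and* (S$_u$);

(2) *there are a compact set $K\subseteq X$ and a compact convex set $M\subseteq X$ such that each $y\in X\setminus K$ admits $v\in M$ with $\varepsilon p(y,v)<f(y)-f(v)$.*

*Then* (EVP) *has a solution.*

*Proof* Since $f$ is convex, the bifunction $f(v)-f(x)$ satisfies (S). Apply Theorem 3.1 to $G(x,v)=\varepsilon p(x,v)+f(v)-f(x)$. □

The first case of the next proposition shows that Theorem 4.1 contains [10, Theorem 4.4].

**Proposition 4.1** *Let $p$ satisfy* (P). *Each of the following conditions implies* (S$_u$):

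(1) *$p(u,u)=0$, and $p(u,z)\le p(u,x)+p(x,z)$ whenever $x\in[u,z]$;*

(2) *$p$ vanishes on the diagonal and $p(x,v)+p(v,x)\le0$ for all $x,v$;*

(3) *$p$ vanishes on the diagonal and is concave in its first variable.*

*Proof* We may assume $z\ne u$. Identify $[u,z]$ affinely with $[0,1]$, so that $u=0$, $x=t$ and $z=1$.

In case (1), convexity gives $p(0,t)\le tp(0,1)\le tp(0,t)+tp(t,1)$, which is (S$_u$).

In case (2), $p(0,t)/t\le-p(t,0)/t\le p(t,1)/(1-t)$, by the convexity of $p(t,\cdot)$.

In case (3), let $t<r<1$. Concavity of $p(\cdot,t)$ and convexity of $p(r,\cdot)$ give

$$\frac{p(0,t)}t\le-\frac{p(r,t)}{r-t}\le\frac{p(r,1)}{1-r}.$$

Let $r\downarrow t$ and use the upper semi-continuity of $p(\cdot,1)$. □

**Remark 4.1** Every line distance satisfies (S), by case (1). The function $p(x,v)=v(v-x)$ on $\mathbb R$ satisfies (P) and (S), although $p(0,2)>p(0,1)+p(1,2)$. So (S) is strictly weaker than the triangle inequality along segments.

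We now show that (S) cannot be weakened.

**Theorem 4.2** *Let $X$ be a nonempty convex subset of a t.v.s. $E$. Let $p:X\times X\to\mathbb R$ satisfy* (P) *and vanish on the diagonal. The following are equivalent:*

(1) *$p$ satisfies* (S);

(2) (EVP) *is solvable on every compact convex set $C\subseteq X$, for all $u\in C$, all $\varepsilon>0$ and all l.s.c. convex $f:C\to\mathbb R$;*

(3) (EVP) *with $\varepsilon=1$ is solvable on every segment $C\subseteq X$, for all $u\in C$ and every $f$ which is the maximum of two affine functions on $C$.*

*If $E$ is locally convex and $X$ is compact, they are also equivalent to:*

(4) (EVP) *with $\varepsilon=1$ is solvable on $X$ for all $u\in X$ and all continuous convex $f:X\to\mathbb R$.*

*Proof* Theorem 4.1 gives (1)⇒(2). Clearly (2) implies (3), and it implies (4) when $X$ is compact.

(3)⇒(1). Fix $u\ne z$ in $X$ and $t\in(0,1)$, and identify $[u,z]$ with $[0,1]$. For $0\le s\le t$ put

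$$F(s)=\inf_{s<r\le1}\frac{p(s,r)}{r-s}=\lim_{r\downarrow s}\frac{p(s,r)}{r-s}\in[-\infty,\infty).$$

An inequality $p(s,r)<c(r-s)$ persists under small changes of $s$, so $F$ is u.s.c. By convexity, $F(t)\ge-p(t,0)/t>-\infty$.

Let $0\le a<t$. Let $c:[a,t)\to\mathbb R$ be nonincreasing and right-continuous, take at most two values, and satisfy $c>F$ on $[a,t)$. We claim that

$$p(a,t)\le\int_a^tc(s)\,ds. \tag{4.1}$$

Indeed, $f(s)=-\int_a^sc$ is the maximum of two affine functions on $[a,t]$. If $a\le s<t$ and $r>s$ is close to $s$, then

$$p(s,r)<c(s)(r-s)=f(s)-f(r).$$

So $t$ is the only point of $[a,t]$ which can satisfy (b). By (3), applied with initial point $a$, the point $t$ satisfies (a). This is (4.1).

Let $m=\max_{[0,t]}F$, and suppose that $m>F(t)$. Let $a<t$ be the largest point at which $F=m$. Put $b=(a+t)/2$ and $m'=\max_{[b,t]}F$, so that $-\infty<m'<m$. For $\eta>0$, apply (4.1) with $c=m+\eta$ on $[a,b)$ and $c=m'+\eta$ on $[b,t)$. We obtain

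$$m=F(a)\le\frac{p(a,t)}{t-a}\le\frac{m+m'}2+\eta,$$

which is false for small $\eta$. Hence $m=F(t)$. Now apply (4.1) with $a=0$ and $c=m+\eta$, and let $\eta\downarrow0$. This gives

$$\frac{p(0,t)}t\le F(t)\le\frac{p(t,1)}{1-t}.$$

(4)⇒(3). Let $C$, $u$, $f$ be as in (3). Extend $f$ to $E$ as the maximum of two continuous affine functions. By (P), the set

$$Z=\{x\in X:p(u,x)\le f(u)-f(x),\ p(x,v)\ge f(x)-f(v)\text{ for all }v\in C\}$$

is compact. For a continuous seminorm $\nu$, apply (4) to $f+\operatorname{dist}_\nu(\cdot,C)$. The solution $x_\nu$ lies in $Z$ and satisfies

$$\operatorname{dist}_\nu(x_\nu,C)\le f(u)-\min_X\big(f+p(u,\cdot)\big).$$

The right side does not depend on $\nu$. Replacing $\nu$ by its multiples, we get $\operatorname{dist}_\nu(Z,C)=0$ for every $\nu$. Since $Z-C$ is compact, it contains $0$. Any point of $Z\cap C$ solves (EVP) on $C$. □

The convexity of $f$ in Theorem 4.1 cannot be relaxed to quasi-convexity for any line distance which is not a metric.

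**Proposition 4.2** *Let $p$ be a line distance which is not a metric. Then* (EVP) *with $\varepsilon=1$ fails on some triangle $C$, for some $u\in C$ and some l.s.c. quasi-convex $f:C\to\mathbb R$.*

*Proof* Choose $u,y,z$ and $\eta>0$ with $p(u,z)>p(u,y)+p(y,z)+2\eta$. These points are not collinear. On $C=\operatorname{co}\{u,y,z\}$ define

$$f(x)=\begin{cases}0,&x=z,\\ p(y,z)+\eta,&x\in[y,z]\setminus\{z\},\\ p(u,y)+p(y,z)+2\eta,&x\notin[y,z].\end{cases}$$

The sublevel sets of $f$ are closed and convex. A point satisfying (a) is either $u$ or a point of $[y,z]\setminus\{z\}$. The point $u$ violates (b) with $v=y$. A point $x\in[y,z]\setminus\{z\}$ violates (b) with $v=z$, because $p(x,z)\le p(y,z)<f(x)-f(z)$. □

## 5 Nonexistence theorems on noncompact sets

By Theorem 4.1, a line distance satisfies Ekeland's principle for l.s.c. convex functions on every compact convex set. The following theorem is the main result of this paper.

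**Theorem 5.1** *Let $X$ be a closed convex subset of a Banach space $E$ which is not boundedly compact, and let $\kappa\ge1$. Then there exist a line distance $p$ on $E$, a Lipschitz convex function $f:E\to\mathbb R$ which is bounded below, and a point $u\in X$ such that no $\bar x\in X$ satisfies both*

(a$_\kappa$) $p(u,\bar x)\le\kappa\,(f(u)-f(\bar x))$;

(b$_\kappa$) $\kappa\,p(\bar x,v)\ge f(\bar x)-f(v)$ *for all $v\in X$.*

The proof uses two lemmas. The first converts a map without approximate fixed points into a system of inequalities for skew forms. The second converts these inequalities into approximate equations, which allows $p$ to be symmetric.

Write $|\cdot|$ for the norm of $\ell_2$, and $\langle a,y\rangle=\sum_ka_ky_k$. The set

$$D=\Big\{\xi\in\ell_2:\xi_k\ge0\text{ for all }k,\ \sum_k\xi_k\le1\Big\}$$

is a noncompact closed convex subset of the unit ball of $\ell_2$. Take $\Phi:D\to D$ from Theorem 2.1 and put $V(\xi)=\xi-\Phi(\xi)$. There are constants $0<d\le1\le L$ such that

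$$d\le|V(\xi)|\le2,\qquad |V(a)-V(\xi)|\le L|a-\xi|\qquad(a,\xi\in D).$$

Set

$$\gamma=\frac{d^2}{4L^2},\qquad N=\frac{32}{d^2},\qquad\delta=\frac{\gamma d^2}{16}.$$

For $a\in D$ and points $x=(r,y,h)$, $x'=(r',y',h')$ of $\mathbb R\times\ell_\infty\times\mathbb R$, define

$$g_a(x)=h+2\langle a,y\rangle-(2+|a|^2)r,$$

$$\omega_a(x,x')=g_a(x')-g_a(x)+hr'-h'r+N\langle V(a),ry'-r'y\rangle .$$

Each $\omega_a$ is a skew form, and $\omega_a(0,x)=g_a(x)$. The set

$$Q=\{(r,r\xi,h):0\le r\le3,\ \xi\in D,\ 0\le h\le8\}$$

is convex and contains $0$. The quadratic term in $g_a$ singles out the indices $a$ near $\xi$, as in the usual deduction of Brouwer's theorem from the existence of Nash equilibria.

**Lemma 5.1** *Let $x=(r,y,h)\in Q$ satisfy $\omega_a(0,x)\le\delta$ for all $a\in D$. Then there is $x'=(r',y',h')\in Q$ such that $h'\ge h+\frac12$ and $\omega_a(x,x')\le-\delta$ for all $a\in D$.*

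*Proof* Write $y=r\xi$ with $\xi\in D$, and put $m=2-|\xi|^2\in[1,2]$. Then

$$g_a(x)=h-r(m+|a-\xi|^2).$$

The hypothesis for $a=\xi$ gives

$$h\le rm+\delta. \tag{5.1}$$

In particular $h\le7$. If $r\ge2$, take $x'=(r,y,h+1)$. Then $\omega_a(x,x')=1-r\le-\delta$.

Now let $r<2$, so that $h\le5$. Put

$$r'=r+1,\qquad \xi'=\xi-\frac{\gamma}{Nr'}V(\xi),\qquad k=m-\frac{1-r}2,\qquad x'=(r',r'\xi',h+k).$$

We have $\xi'\in[\xi,\Phi(\xi)]\subseteq D$ and $\frac12\le k\le\frac52$. Hence $x'\in Q$ and $h'\ge h+\frac12$.

Fix $a\in D$ and let $\rho=|a-\xi|$. We estimate the three parts of $\omega_a(x,x')$. Since $y'-y=\xi-(\gamma/N)V(\xi)$,

$$g_a(x')-g_a(x)=k-m-\rho^2-\frac{2\gamma}N\langle a,V(\xi)\rangle\le k-m-\rho^2+\frac{4\gamma}N.$$

By (5.1),

$$hr'-h'r=h-kr\le\delta+r(m-k).$$

Finally,

$$N\langle V(a),ry'-r'y\rangle=-\gamma r\langle V(a),V(\xi)\rangle\le-\gamma rd^2+2\gamma rL\rho .$$

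We have $(k-m)(1-r)=-\frac12(1-r)^2$ and $4\gamma/N=2\delta$. Since $r<2$, we also have

$$-\rho^2+2\gamma rL\rho\le\gamma^2r^2L^2\le\tfrac12\gamma rd^2 .$$

Adding the three estimates gives

$$\omega_a(x,x')\le3\delta-\tfrac12(1-r)^2-\tfrac12\gamma rd^2 .$$

If $r\le\frac12$, then $\frac12(1-r)^2\ge\frac18\ge4\delta$. If $r\ge\frac12$, then $\frac12\gamma rd^2\ge4\delta$. In both cases $\omega_a(x,x')\le-\delta$. □

**Lemma 5.2** *For each integer $n\ge1$ there are a bounded convex set $W\subseteq\ell_1$ containing $0$, a coordinate functional $h$ with $0\le h\le8$ on $W$, and skew forms $\theta_a$ $(a\in D)$ on $\ell_\infty$, equi-Lipschitz on bounded sets, with the following property. If $\zeta\in W$ and $\sup_a|\theta_a(0,\zeta)|\le\delta$, then some $\zeta'\in W$ satisfies*

$$h(\zeta')\ge h(\zeta)+\tfrac12,\qquad\sup_a|\theta_a(\zeta,\zeta')|\le\delta/n .$$

*Proof* We regard a finite list of numbers and sequences as one sequence, by a fixed enumeration of its coordinates. Put $\psi(a)=(1,|a|^2,a,V(a))$ and

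$$\Gamma(x,x')=\big(h'-h-2(r'-r)+hr'-h'r,\ \ r-r',\ \ 2(y'-y),\ \ N(ry'-r'y)\big).$$

Then $\|\psi(a)\|_1\le5$ and $\omega_a(x,x')=\langle\psi(a),\Gamma(x,x')\rangle$. As $Q$ is bounded in $\ell_1$, there is $c>0$ with $\|\Gamma(x,x')\|_1\le c$ on $Q\times Q$. Define

$$Q_1=\{w\in\ell_1:\|w\|_1\le2nc,\ \langle\psi(a),w\rangle\le0\text{ for all }a\in D\},\qquad W=Q\times Q_1,$$

$$\theta_a\big((x,w),(x',w')\big)=\langle\psi(a),\Gamma(x,x')-w'+w\rangle .$$

Let $h$ be the coordinate so named in $Q$. The $\theta_a$ are skew forms on $\ell_\infty$. They are equi-Lipschitz on bounded sets, because $\|\psi(a)\|_1\le5$ and $\Gamma$ is Lipschitz on bounded sets for the supremum norms.

Let $\zeta=(x,w)\in W$ with $\sup_a|\theta_a(0,\zeta)|\le\delta$. Then

$$\omega_a(0,x)=\theta_a(0,\zeta)+\langle\psi(a),w\rangle\le\delta\qquad(a\in D).$$

Take $x'$ from Lemma 5.1 and put

$$w'=\Big(1-\frac1n\Big)w+\frac1n\Gamma(0,x)+\Gamma(x,x').$$

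We have $\|w'\|_1\le2(n-1)c+2c=2nc$ and $\langle\psi(a),w'\rangle\le\delta/n-\delta\le0$. So $\zeta'=(x',w')\in W$, and $h(\zeta')\ge h(\zeta)+\frac12$. Moreover,

$$\theta_a(\zeta,\zeta')=\frac1n\langle\psi(a),w-\Gamma(0,x)\rangle=-\frac1n\,\theta_a(0,\zeta),$$

which gives the last inequality. □

*Proof of Theorem 5.1* Fix an integer $n\ge512\kappa^2$ and take $W$, $h$, $\theta_a$ from Lemma 5.2. Take $X_1$, $u$, $\pi$ from Lemma 2.2, and multiply $\pi$ by a constant so that $\pi(X_1)\supseteq W$. Then $X_0=X_1\cap\pi^{-1}(W)$ is a bounded convex subset of $X$, with $u\in X_0$ and $\pi(X_0)=W$. Put

$$H(x)=h(\pi x),\qquad q(x,v)=\sup_a|\theta_a(\pi x,\pi v)|,\qquad U=\{x\in E:\operatorname{dist}(x,X_0)\le1\}.$$

Let $\Lambda\ge1$ be a Lipschitz constant for $H$ on $E$, and for $q$ in each variable on $U\times U$. Set

$$\tau=\frac{\delta}{4n\Lambda},\qquad\eta=\frac1{16\kappa\operatorname{diam}U},$$

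$$p_0(x,v)=\eta\|x-v\|+\frac{16\kappa}\delta\,q(x,v),\qquad f_0(x)=-H(x)+\Big(\Lambda+\frac9\tau\Big)\operatorname{dist}(x,X_0).$$

The function $f_0$ is Lipschitz and convex, and $f_0(u)=0$. Since $H\le8$ on $X_0$,

$$f_0(x)\ge-8+\frac9\tau\operatorname{dist}(x,X_0)\qquad(x\in E). \tag{5.2}$$

Let $p=p_0/\eta$ and $f=f_0/\eta$. Then $f$ is bounded below, and $p$ is a line distance by Lemma 2.3. Conditions (a$_\kappa$) and (b$_\kappa$) for $(p,f)$ are the same as those for $(p_0,f_0)$.

Suppose that $\bar x\in X$ satisfies (a$_\kappa$). Then $f_0(\bar x)\le0$, and $p_0(u,\bar x)\le8\kappa$ by (5.2). The first inequality and (5.2) give $x_0\in X_0$ with $\|\bar x-x_0\|<\tau$. In particular $\bar x\in U$. The second inequality gives $q(u,\bar x)\le\delta/2$, and therefore $q(u,x_0)\le\delta$.

By Lemma 5.2 and $\pi(X_0)=W$, there is $v\in X_0$ such that

$$H(v)\ge H(x_0)+\tfrac12,\qquad q(x_0,v)\le\delta/n .$$

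Hence $q(\bar x,v)\le2\delta/n$, and

$$\kappa\,p_0(\bar x,v)\le\frac1{16}+\frac{32\kappa^2}n\le\frac18 .$$

On the other hand, $f_0\ge-H$ on $E$ and $f_0(v)=-H(v)$, so

$$f_0(\bar x)-f_0(v)\ge H(v)-H(\bar x)\ge\tfrac12-\Lambda\tau\ge\tfrac14 .$$

Thus $\bar x$ violates (b$_\kappa$). □

Theorems 4.1 and 5.1 together give an analogue of Sullivan's theorem, with bounded compactness in place of completeness.

**Theorem 5.2** *Let $X$ be a nonempty closed convex subset of a Banach space $E$. The following are equivalent:*

(1) *$X$ is boundedly compact;*

(2) (EVP) *is solvable on $X$ for every line distance $p$, every l.s.c. convex $f:X\to\mathbb R$ bounded below, every $u\in X$ and every $\varepsilon>0$;*

(3) *there is $\kappa\ge1$ such that* (a$_\kappa$) *and* (b$_\kappa$) *have a common solution in $X$ for every line distance $p$, every Lipschitz convex $f:X\to\mathbb R$ bounded below and every $u\in X$.*

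*In particular,* (2) *holds for $X=E$ if and only if $E$ is finite-dimensional.*

*Proof* Clearly (2)⇒(3), and (3)⇒(1) follows from Theorem 5.1.

Assume (1), and choose $R>(f(u)-\inf_Xf)/\varepsilon$. By Theorem 4.1 and Remark 4.1, (EVP) has a solution $\bar x$ on the compact convex set $\{x\in X:\|x-u\|\le R\}$. Since $p(u,\bar x)\ge\|u-\bar x\|$, condition (a) gives $\|u-\bar x\|<R$. So $\bar x$ is a local minimizer on $X$ of the convex function $f+\varepsilon p(\bar x,\cdot)$. It is therefore a global minimizer, which is (b) on $X$. □

**Remark 5.1**

(a) Let $X$ be the closed unit ball of $\ell_2$ and $K=M=X$. Theorem 5.1 shows that the compact sets in Theorem 4.1 cannot be replaced by weakly compact sets while (P) refers to the norm topology.

(b) For bounded $X$, the line distance in Theorem 5.1 must depend on $\kappa$. Indeed, any line distance satisfies $\|x-v\|\le p(x,v)\le c\|x-v\|$ on $X$ for some $c\ge1$. Ekeland's theorem for the norm then gives (a$_c$) and (b$_1$).

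(c) If $D$ is replaced by the corresponding finite-dimensional simplex, the proofs of Lemmas 5.1 and 5.2 are unchanged and $W$ is compact. A Lipschitz self-map of this simplex without fixed points would thus contradict Theorem 4.1 on $W$, for a line distance and a positive multiple of $-h$. Continuous self-maps of a simplex are uniform limits of Lipschitz ones. Hence this special case of Theorem 4.1 already yields Brouwer's fixed point theorem.
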